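# AN ATTAINED INFORMATION BOUND FOR REGULAR ESTIMATION IN DOMINATED MODELS

Claude

*Autonomous unpublished manuscript*

A real parameter is estimated from iid observations in a dominated model, with randomization allowed. An estimator is called regular if its normalized error converges in law uniformly over a given decreasing sequence of neighborhoods on which the parameter is bounded. Assuming no differentiability and no convexity, we define a number $V$ from the likelihoods and prove that: (i) a regular estimator exists if and only if $V<\infty$, and then some regular estimator has limit $N(0,V)$; (ii) every regular limit law is at least as dispersed as $N(0,V)$, in a sense which is best possible; (iii) the limit is a convolution with $N(0,V)$ when the estimator is regular jointly with an efficient one. Under a continuity assumption, regularity can be dropped outside a set of first category. In differentiable models $V$ may be finite and strictly larger than the classical bound $1/I_*$. In identifiable mixture models with a smooth kernel and a compact mixing space, $V$ is the upper semicontinuous envelope of $1/I_*$.

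*Key words and phrases.* Adaptation, attainability, convolution theorem, mixture models, regular estimator, spread.

## 1. Introduction

The representation theorem of Hájek (1970) was extended to models with a nuisance function by Begun, Hall, Huang and Wellner (1983), cited below as BHHW. Their Theorem 3.1 assumes that the root density is Hellinger-differentiable and that the nuisance directions form a subspace (Assumption S). It concludes that the limit law of a regular estimator is a convolution with $N(0,1/I_*)$, where $I_*$ is the information in the effective score. Van der Vaart (1989; 1998, Theorem 25.20) replaced the subspace by a convex cone and gave a variance inequality for arbitrary cones. Later refinements include Janssen and Ostrovski (2013) on general shift experiments, Takatsu and Kuchibhotla (2024) on minimax bounds without differentiability, and Hirukawa, Taniguchi and Hallin (2026) on second order terms.

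These are lower bounds, and Remark 3.3 of BHHW leaves their attainment open. Ritov and Bickel (1990) showed that $I_*$ can be positive although no estimator converges at any polynomial rate. Robins and Ritov (1997) argued for bounds which reflect uniformity in the nuisance function, and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) found smoothness thresholds in particular models. Schick (1986) and Klaassen (1987) reduced attainment of $1/I_*$ to estimation of the efficient influence function. These results do not say what the bound is when $1/I_*$ is not attained, or whether a best estimator then exists.

Our aim is to answer both questions for a real parameter in any dominated model. Section 3 shows that whenever a regular estimator exists there is a best one, that its limit is normal, and that its variance is given by formula (2.3). Neither differentiability nor Assumption S is used. The price of this generality is that convolution is replaced by a dispersion inequality unless two estimators are jointly regular. We show that this cannot be avoided. Section 4 treats estimators which are not regular, and attainment at many points by one estimator.

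The method is to improve estimators instead of expanding likelihoods. Two regular estimators, computed on many disjoint blocks of the sample, can be combined into a third. If one of them is best, no combination improves on it, and this forces a covariance inequality from which the representation follows. The idea is an asymptotic form of the covariance criterion for best unbiased estimators (Lehmann and Scheffé, 1950), and the formula for $V$ is a duality in the spirit of Barankin (1949).

Three examples are continued in Section 6.

**Example 1.** *Rough regression with a direct measurement.* Observe $(Z,Y,Y')$, where $Y=g(Z)+\theta^{1/2}\epsilon$ and $Y'=\theta+\epsilon'$. Here $Z$ is uniform on $[0,1]$, $\epsilon$ and $\epsilon'$ are standard normal, the three are independent, $1<\theta<3$, and $g\in L^2[0,1]$. We find $1/I_*<V<\infty$.

**Example 2.** *Location known up to sign.* Observe independent $X\sim N(\theta,1)$ and $Y$ uniform on $(|\theta|,|\theta|+1)$, where $|\theta|\le1$. Every law permitted by our inequality occurs in this model.

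**Example 3.** *Mixture models.* Let $f(x;\theta,g)=\int M(x;\theta,y)\,g(dy)$, as in Example 2 of BHHW. Efficient estimators are known for special kernels, notably those admitting a sufficient statistic for $y$ (Pfanzagl, 1990; van der Vaart, 1996). For identifiable models with a smooth kernel and a compact mixing space, we show that one estimator attains $1/I_*$ wherever $I_*$ is positive and continuous. No condition on the effective score is needed.

## 2. Preliminaries; regularity and the bound

Let $\mathscr P$ be a family of probability measures dominated by a sigma-finite measure $\mu$, let $\theta:\mathscr P\to R$, and let $X_1,\dots,X_n$ be iid $P\in\mathscr P$. Estimators may be randomized. Fix positive constants $r_n$ such that

$$r_m/r_n\to t^{1/2}\quad\text{whenever } n\to\infty \text{ and } m/n\to t\in(0,\infty).\tag{2.1}$$

The main case is $r_n=n^{1/2}$, but normings such as $(n/\log n)^{1/2}$ are included. The *error* of $T_n$ at $P$ is $e_n=r_n(T_n-\theta(P))$. We measure weak convergence by the metric $d_{BL}$, defined by test functions with supremum norm and Lipschitz constant at most one. The standard normal distribution function and density are $\Phi$ and $\phi$.

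Let $U_1\supset U_2\supset\cdots$ be nonempty subsets of $\mathscr P$. They may be shrinking balls, the tails of a few local sequences, or one fixed set.

**Assumption B.** The parameter $\theta$ is bounded on some $U_n$.

**Definition 2.1.** An estimator is *regular* for $(U_n)$, with limit law $L$, if
$$\sup_{P\in U_n}d_{BL}(\mathscr L_P(e_n),L)\to0.$$
Two estimators are *jointly regular* if the same holds for the pair of their errors, with a law on $R^2$.

For $U\subset\mathscr P$ and $\lambda>0$ put

$$v_n(U,\lambda)=\sup\Big\{E\operatorname{Var}\big(r_n\theta(P)+A\mid X_1,\dots,X_n\big)-(1+\lambda^{-1})EA^2\Big\}.\tag{2.2}$$

The supremum is over all finitely supported priors for a pair $(P,A)\in U\times R$. Given $(P,A)$, the observations are iid $P$. Taking $A=0$ gives the ordinary Bayes risk, and the perturbation $A$ accounts for bias. The quantity $v_n$ increases with $U$ and $\lambda$. Our bound is

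$$V=\sup_{\lambda>0}\ \limsup_{n\to\infty}\ v_n(U_n,\lambda)\in[0,\infty].\tag{2.3}$$

**Proposition 2.1.** *Let $R_\lambda(T_n,P)=E_Pe_n^2+\lambda(E_Pe_n)^2$, taken to be infinite if $E_Pe_n^2=\infty$. Then*
$$v_n(U,\lambda)=\min_{T_n}\ \sup_{P\in U}R_\lambda(T_n,P).$$

## 3. Main results: regular estimators

**Theorem 3.1.** *Suppose that Assumption B holds.*

(i) *A regular estimator exists if and only if $V<\infty$. In that case there is a regular estimator with limit law $N(0,V)$. We call any such estimator efficient.*

(ii) *If $L$ is the limit law of a regular estimator and $V>0$, then*

$$L(D+h)\le\Phi\big(\Phi^{-1}(L(D))+|h|V^{-1/2}\big)\quad\text{for all Borel sets } D\subset R \text{ and all } h\in R.\tag{3.1}$$

(iii) *If $S_n$ is efficient and $S_n,T_n$ are jointly regular with limit $(Z,T)$, then $T-Z$ is independent of $Z\sim N(0,V)$.*

Inequality (3.1) says that two translates of $L$ are at least as hard to distinguish as the same translates of $N(0,V)$. It has the form used by Dong, Roth and Su (2022) to define Gaussian differential privacy. It yields the usual risk comparisons.

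**Corollary 3.1.** *Under Assumption B, let $T$ have the limit law of a regular estimator, and let $Z\sim N(0,V)$. Then*
$$T=_d Z+W,\qquad W\text{ a nondecreasing function of }Z,$$
*provided $V>0$. For every $V$, we have $E\ell(T)\ge E\ell(Z)$ for all losses $\ell\ge0$ which are nondecreasing functions of $|x|$.*

The first assertion is the spread ordering of Bickel and Lehmann (1979). Klaassen (1989) proved bounds of this type from the scores of a differentiable model.

By adding independent noise to an efficient estimator, every convolution with $N(0,V)$ is obtained as a regular limit law. Thus the set of regular limit laws lies between these convolutions and the solutions of (3.1). By Hájek's theorem the normal location model gives the smaller set. The larger set also occurs, so (ii) cannot be strengthened.

**Theorem 3.2.** *In Example 2, with $r_n=n^{1/2}$ and $U_n=\mathscr P$, we have $V=1$, and every law satisfying (3.1) is the limit law of a regular estimator. Some of these laws have no nondegenerate normal factor.*

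We next compare $V$ with the classical bound. Let $r_n=n^{1/2}$, and let $P_0$, with density $f_0$, belong to every $U_n$. Call $(h,\alpha)\in R\times L^2(\mu)$ a *tangent* if $\alpha=0$ where $f_0=0$ and, for large $n$, there are $P_n\in U_n$ with densities $f_n$ such that
$$n^{1/2}(\theta(P_n)-\theta(P_0))\to h,\qquad \|n^{1/2}(f_n^{1/2}-f_0^{1/2})-\alpha\|\to0 .$$
Here and below $\|\cdot\|$ is the norm of $L^2(\mu)$.

**Proposition 3.1.** *If Assumption B holds and $V<\infty$, then $h^2\le4V\|\alpha\|^2$ for all $(h,\alpha)$ in the linear span of the tangents.*

In the setting of BHHW, let $\rho_\theta$ be the score for $\theta$ and $I_0=4\|\rho_\theta\|^2$. Let $I_*$ be four times the squared distance from $\rho_\theta$ to the linear span of the nuisance scores. Under Assumption S this is their definition.

**Corollary 3.2.** *Suppose that Assumption B holds, that $I_*>0$, and that each local sequence in Proposition 2.1 of BHHW defines a tangent. Then $V\ge1/I_*$. A regular estimator with limit $N(0,1/I_*)$ exists if and only if $V=1/I_*$. An adaptive one, with limit $N(0,1/I_0)$, exists if and only if $V=1/I_0$.*

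**Proof.** Combine Proposition 3.1, Theorem 3.1(i), and Corollary 3.1 with squared loss. □

**Remark 3.1.** The regularity of BHHW is covered by a small choice of $U_n$. Take finitely many local sequences $P_m^i$ as in Corollary 3.2, and let $U_n$ consist of $P_0$ and the $P_m^i$ with $m\ge n$. If $n/m\to t^2\in[0,1]$, then $P_m^i$ at sample size $n$ is again local, with its direction multiplied by $t$. A subsequence argument therefore shows that their regular estimators are regular for $(U_n)$. Adding more sequences and using Proposition 3.1, we obtain (3.1) for these estimators with $1/I_*$ in place of $V$, without Assumption S. Independence does not follow from this argument; under Assumption S it is supplied by their theorem.

## 4. Main results: arbitrary estimators and simultaneous attainment

Now let $d$ be a metric on $\mathscr P$, with open balls $B(P,\delta)$.

**Assumption C.** The parameter $\theta$ is continuous, and convergence in $d$ implies convergence in total variation.

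Define

$$V(P)=\sup_{\lambda>0}w(P,\lambda),\qquad w(P,\lambda)=\inf_{\delta>0}\ \limsup_{n\to\infty}\ v_n(B(P,\delta),\lambda).\tag{4.1}$$

An estimator is *locally regular at $P$* if its error has one and the same limit law along all sequences $P_n\to P$. A set is *meager*, or of first category, if it is a countable union of nowhere dense sets. If $\mathscr P$ is completely metrizable or locally compact, the complement of a meager set is dense.

**Theorem 4.1.** *Under Assumption C, each estimator $T_n$ has a meager exceptional set outside which the following holds. If its error converges in law under $P$ to $L$, then $V(P)<\infty$, and $L$ satisfies the conclusions of Theorem 3.1(ii) and Corollary 3.1 with $V=V(P)$.*

The use of category to dispense with regularity is not new; see Pfanzagl (2003). The point here is that the bound can be reached. For this the data must locate $P$ at some known rate, however slow.

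**Assumption E.** The space $(\mathscr P,d)$ is separable, and there are countably valued estimators $\hat P_n$ and constants $a_n\to0$ such that $P^n\{d(\hat P_n,P)>a_n\}\to0$ uniformly on compact sets.

This holds when $d$ is the Hellinger distance and $\mathscr P$ is totally bounded, by the uniform consistency of minimum distance estimators (Yatracos, 1985).

**Theorem 4.2.** *Suppose that Assumptions C and E hold.*

(i) *Let $G\subset\mathscr P$, and let $v:G\to[0,\infty)$ be continuous. There is an estimator which is locally regular at every $P\in G$, with limit $N(0,v(P))$, if and only if $v(P)\ge V(P)$ on $G$.*

(ii) *There is one estimator $S_n$ which, outside a meager set, is locally regular with limit $N(0,V(P))$ wherever $V(P)<\infty$. For any other estimator $T_n$, outside a further meager set, if the errors of $(S_n,T_n)$ converge in law under $P$ to $(Z,T)$, then $T-Z$ is independent of $Z\sim N(0,V(P))$.*

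**Remark 4.1.** The estimators are built from the minimax rules of Proposition 2.1. We make no claim about computing them, and we do not treat vector parameters.

## 5. Proofs

**Proof of Proposition 2.1.** If $E_Pe_n^2<\infty$, then

$$R_\lambda(T_n,P)=\max_{A\in R}\big\{E_P(e_n-A)^2-(1+\lambda^{-1})A^2\big\},\tag{5.1}$$

with the maximum at $A=-\lambda E_Pe_n$. Since $e_n-A=r_nT_n-(r_n\theta(P)+A)$, averaging over a prior gives $v_n(U,\lambda)\le\sup_UR_\lambda(T_n,P)$.

Conversely, let $F\subset U$ be finite. The risks are convex functions of a nonrandomized square-integrable $T_n$. By the separating hyperplane theorem there is a prior $\pi$ on $F$ with
$$\inf_{T_n}\max_FR_\lambda(T_n,P)=\inf_{T_n}\sum_F\pi_PR_\lambda(T_n,P).$$
The right side has a minimizer in $L^2(\sum\pi_PP^n)$. Put $A=-\lambda E_Pe_n$ for this minimizer. The first order condition is $r_nT_n=E(r_n\theta(P)+A\mid X_1,\dots,X_n)$. By (5.1) the minimum is one of the quantities in (2.2), so it is at most $v_n(U,\lambda)$.

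For a dominated family, the Markov kernels into a compact metric space form a compact set in the topology of weak convergence of the induced law under each member of the family (Strasser, 1985, Sections 42–43). Take that space to be $[-\infty,\infty]$. The sets $\{T_n:R_\lambda(T_n,P)\le c\}$ are closed, because second moments are lower semicontinuous and a bound on them makes means continuous. For $P\in U$ and $c>v_n(U,\lambda)$ these sets have the finite intersection property. Any common point attains the minimum. □

In what follows, an estimator is often applied to a block of $m\le n$ observations. Its guarantees on $U_m$ then hold on $U_n\subset U_m$. The first lemma uses medians of blocks and intersections of intervals, as in Devroye, Lerasle, Lugosi and Oliveira (2016).

**Lemma 5.1.** *Suppose that Assumption B holds and that some estimator satisfies $\sup_{U_n}P^n(|e_n|>C)\le1/8$ for a constant $C$ and all large $n$. Then there is an estimator $\tilde\theta_n$ with*
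$$\limsup_n\ \sup_{U_n}E_P|r_n(\tilde\theta_n-\theta(P))|^4<\infty.$$

**Proof.** Choose $m_0\ge2$ so that the hypothesis and the inequality $r_m\le2r_{\lfloor m/2\rfloor}$ hold for $m\ge m_0$, and so that $|\theta|\le B$ on $U_{m_0}$. For $n\ge m_0$ put $n_i=\lfloor n2^{-i}\rfloor$, and let $I$ be the last index with $n_i\ge m_0$. Then $r_n\le2^ir_{n_i}$ for $i\le I$, and $n_I<2m_0$.

Apply the given estimator to $2^i$ blocks of size $n_i$. Let $J_i$ be the closed interval of radius $C/r_{n_i}$ about a median of the results. By Hoeffding's inequality, $J_i$ misses $\theta(P)$ with probability at most $\exp(-2^i/4)$. Let $\tilde\theta_n$ be the midpoint of $J_i\cap\dots\cap J_I$, for the least $i$ making this set nonempty, truncated to $[-B,B]$.

If $\theta(P)\in J_i\cap\dots\cap J_I$, the absolute error of $\tilde\theta_n$ is at most $2^{i+1}C$. So it exceeds $2^{i+1}C$ with probability at most $5\exp(-2^i/4)$, for each $i\le I$. It never exceeds $2^{I+1}B\max_{m<2m_0}r_m$. Summation over $i$ bounds the fourth moment. □

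Write $C_b^2$ for the bounded functions on $R^2$ with bounded continuous derivatives of orders one and two, and put $\Psi'=\partial_1\Psi+\partial_2\Psi$.

**Lemma 5.2.** *Under Assumption B, let $S_n,T_n$ be regular, with errors $\xi_n,\zeta_n$. Let $\Psi\in C_b^2$, and suppose that $E_P\Psi(\xi_n,\zeta_n)\to0$ and $E_P\Psi'(\xi_n,\zeta_n)\to a\ne0$, uniformly on $U_n$. Then*
$$a^2V\le\limsup_n\ \sup_{U_n}E_P\Psi^2(\xi_n,\zeta_n).$$

**Proof.** Rescale so that $a=1$, and call the right side $v$. Fix $\lambda$ and an integer $l$, and put $k=l^4$ and $m=\lfloor n/(l^4+l^3)\rfloor$. Compute the estimator $\tilde\theta$ of Lemma 5.1 from $l^3m$ observations. By (2.1), $u=r_m(\tilde\theta-\theta(P))$ satisfies $E_Pu^4\le Cl^{-6}$ on $U_n$ for large $n$. The constants $C$ in this proof do not depend on $l$ or $\lambda$.

Compute $(S^i,T^i)$ on $k$ further blocks of size $m$, and set
$$\hat\theta=\tilde\theta+\frac1{kr_m}\sum_{i=1}^k\Psi\big(r_m(S^i-\tilde\theta),\,r_m(T^i-\tilde\theta)\big),\qquad e=k^{1/2}r_m(\hat\theta-\theta(P)).$$
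Given $u$, the summands are independent copies of $\Psi(\xi_m-u,\zeta_m-u)$. Taylor's formula gives
$$E(e\mid u)=k^{1/2}\{E_P\Psi+u(1-E_P\Psi')+O(u^2)\},\qquad \operatorname{Var}(e\mid u)\le E_P\Psi^2+C|u|,$$
where $\Psi$ and $\Psi'$ are evaluated at $(\xi_m,\zeta_m)$. As $n\to\infty$ with $l$ fixed, the mean square of $E(e\mid u)$ is at most $Cl^{-2}+o(1)$, uniformly on $U_n$. Also $r_n^2/(kr_m^2)\to1+1/l$. Proposition 2.1 now yields
$$\limsup_nv_n(U_n,\lambda)\le(1+1/l)\{v+Cl^{-3/2}+C(1+\lambda)l^{-2}\}.$$
Let $l\to\infty$, and take the supremum over $\lambda$. □

The next lemma turns a moment bound into a normal limit. Since the squared errors need not be uniformly integrable, the number of blocks is chosen at random.

**Lemma 5.3.** *For $v>0$ and $\varepsilon>0$ there is $\lambda=\lambda(v,\varepsilon)$ with the following property. If $(U_n)$ decreases and $\limsup_nv_n(U_n,\lambda)<v$, then some estimator satisfies*
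$$\limsup_n\ \sup_{U_n}d_{BL}(\mathscr L_P(e_n),N(0,v))\le\varepsilon.$$

**Proof.** Let $\xi_1,\xi_2,\dots$ be iid with mean zero and variance at most $v$, and let $N$ be an independent standard normal variable. Put
$$s_k^2=k^{-1}\sum_{i\le k}(\xi_i-\bar\xi_k)^2,\qquad Y_k=k^{-1/2}\sum_{i\le k}\xi_i+(v-s_k^2)_+^{1/2}N .$$
Let $k$ be drawn independently and uniformly from $K_q=\{2^{4^j}:q<j\le2q\}$. We claim that the law of $Y_k$ tends to $N(0,v)$ as $q\to\infty$, uniformly in the law of $\xi_1$.

The intervals $(k^{1/4},k]$, $k\in K_q$, are disjoint. Hence the numbers $c_k=E\xi_1^21\{k^{1/4}<|\xi_1|\le k\}$ sum to at most $v$, and $c_k\le q^{-1/2}$ except for a fraction $vq^{-1/2}$ of $K_q$. It is therefore enough to prove convergence along any sequence of laws and nonrandom $k\to\infty$ for which $c_k\to0$. By passing to subsequences we may assume $E\xi_1^21\{|\xi_1|\le k^{1/4}\}\to\sigma^2\le v$.

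Split each $\xi_i$ at the levels $k^{1/4}$ and $k$, and center the three parts. The top parts contribute at most $2vk^{-1/2}$ in $L^1$ to the normalized sum. The middle parts contribute variance at most $c_k$. The bottom parts have mean $O(k^{-1/4})$ before centering, and their normalized sum tends to $N(0,\sigma^2)$ by Lindeberg's theorem.

In $k^{-1}\sum\xi_i^2$, a top part occurs with probability at most $v/k$, the middle parts have mean $c_k$, and the bottom parts have variance at most $vk^{-1/2}$. Thus $s_k^2\to\sigma^2$ in probability, and the claim follows.

Choose $q$ so that the distance in the claim is at most $\varepsilon/2$, and $\lambda$ so that $v\max K_q\le\lambda\varepsilon^2/4$. For large $m$, Proposition 2.1 gives an estimator whose error has variance at most $v$ and squared mean at most $v/\lambda$ on $U_m$. Draw $k$ from $K_q$, and average this estimator over $k$ blocks of size $m=\lfloor n/k\rfloor$. With $\xi_i$ the centered block errors, $s_k^2$ is observable. Add $(v-s_k^2)_+^{1/2}N/(k^{1/2}r_m)$ to the average. The resulting error equals $r_n/(k^{1/2}r_m)$ times the sum of $Y_k$ and a shift of size at most $\varepsilon/2$. The factor tends to one by (2.1). □

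**Proof of Theorem 3.1.** (i) Let $T_n$ be regular with limit $L$. Apply Lemma 5.2 with $S_n=T_n$ and $\Psi(x,y)=\tanh y-\int\tanh\,dL$. Here $a>0$, so $V<\infty$. Conversely, if $V<\infty$, apply Lemma 5.3 with $v=V+1/j$ and $\varepsilon=1/j$. Using the $j$th estimator at sample size $n$, with $j=j(n)\to\infty$ sufficiently slowly, gives an efficient estimator.

For (ii) and (iii), let $S_n$ be efficient and let $T_n$ be regular with limit $L$. Let $\mathscr J$ be the set of subsequential limit laws of $(\xi_n,\zeta_n)$ under sequences $P_n\in U_n$. These sequences of laws are tight, and each member of $\mathscr J$ has marginals $N(0,V)$ and $L$. Suppose that $\psi\in C_b^2$ satisfies $E_P\psi\to0$ and $E_P\psi'\to a$, uniformly on $U_n$. We show that

$$aV\le\sup_{\mathscr J}E\,Z\psi(Z,T).\tag{5.2}$$

Put $\chi(x)=c\tanh(x/c)$, so that $E\chi(Z)=0$. For small $t>0$, Lemma 5.2 with $\Psi(x,y)=\chi(x)+t\psi(x,y)$ gives
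$$V\{E\chi'(Z)+ta\}^2\le\sup_{\mathscr J}E\{\chi(Z)+t\psi(Z,T)\}^2 .$$
As $c\to\infty$, $\chi(Z)\to Z$ in $L^2$ and $E\chi'(Z)\to1$. Hence
$$V(1+ta)^2\le V+2t\sup_{\mathscr J}E\,Z\psi(Z,T)+t^2\sup\psi^2 .$$
Subtract $V$, divide by $2t$, and let $t\downarrow0$ to obtain (5.2).

(ii) Let $b$ be a smooth function on $R$ with bounded derivatives and values in a compact subset of $(0,1)$. Put $p(h)=\int b(y-h)L(dy)$. Whatever the joint law of $(Z,T)$, the Neyman–Pearson argument gives
$$|E\,Zb(T-h)|\le V^{1/2}\phi(\Phi^{-1}(p(h))).$$
Apply (5.2) to $\psi(x,y)=\pm\{b(y-h)-p(h)\}$. The result is $|p'(h)|\le V^{-1/2}\phi(\Phi^{-1}(p(h)))$. So $\Phi^{-1}\circ p$ has Lipschitz constant $V^{-1/2}$, and $p(h)\le\Phi(\Phi^{-1}(p(0))+|h|V^{-1/2})$. Approximating $1_D$ by such $b$, in $L^1$ of the sum of $L$ and its translate, gives (3.1).

(iii) Now $\mathscr J$ has one element. Applying (5.2) to $\pm\{\psi-E\psi(Z,T)\}$ gives $E\,Z\psi=VE\psi'$ for every $\psi\in C_b^2$. Take the real and imaginary parts of $\exp\{isx+iu(y-x)\}$. The characteristic function $c(s,u)$ of $(Z,T-Z)$ then satisfies $\partial c/\partial s=-Vsc$. Hence $c(s,u)=\exp(-Vs^2/2)\,c(0,u)$. □

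**Proof of Corollary 3.1.** The case $V=0$ is trivial. Otherwise let $F$ be the distribution function of $T$. By (3.1) for half-lines, $0<F<1$ and $V^{1/2}\Phi^{-1}\circ F$ has Lipschitz constant one. Thus $Q(z)=F^{-1}(\Phi(zV^{-1/2}))$ satisfies $Q(z')-Q(z)\ge z'-z$ for $z'>z$, and $T=_dQ(Z)$. The set $\{z:|Q(z)|\le x\}$ is an interval of length at most $2x$. Therefore $\Pr(|T|\le x)\le\Pr(|Z|\le x)$, which gives the risk inequality. □

**Proof of Proposition 3.1.** This is the classical covariance argument, applied to an efficient $S_n$. Take finitely many tangents $(h_i,\alpha_i)$, with sequences $P_n^i$, and put $\Delta_{ni}=2n^{-1/2}\sum_j(\alpha_if_0^{-1/2})(X_j)$. Under $P_0$, along a subsequence, the error of $S_n$ and the $\Delta_{ni}$ converge jointly to $Z$ and $\Delta_i$.

For fixed $k$, the sequence $P^i_{kn}\in U_n$ has tangent $t(h_i,\alpha_i)$ with $t=k^{-1/2}$. Local asymptotic normality (Lemma 2.1 of BHHW), Le Cam's third lemma and regularity give
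$$E\,Z\exp(t\Delta_i-2t^2\|\alpha_i\|^2)=th_i .$$
Divide by $t$ and let $k\to\infty$ to get $EZ\Delta_i=h_i$. Since $\operatorname{Var}(\sum c_i\Delta_i)=4\|\sum c_i\alpha_i\|^2$, the Cauchy–Schwarz inequality completes the proof. □

**Lemma 5.4.** *If $U_n=B(P,\delta_n)$ with $\delta_n\downarrow0$, then $V\le V(P)$. Equality holds for some such sequence.*

**Proof.** The inequality follows from monotonicity. Let $\lambda_1,\lambda_2,\dots$ take each positive integer value infinitely often. Choose $n_1<n_2<\cdots$ with
$$v_{n_j}(B(P,1/j),\lambda_j)\ge\min\{w(P,\lambda_j)-1/j,\ j\},$$
and put $\delta_n=1/j$ for $n_{j-1}<n\le n_j$. Then $V\ge w(P,\lambda)$ for every integer $\lambda$. □

**Proof of Theorem 4.1.** The error law $F_n(P)$ is continuous in $P$ by Assumption C. So the sets
$$C_{jN}=\{P:d_{BL}(F_n(P),F_m(P))\le1/j\text{ for all }n,m\ge N\}$$
are closed, and the union of their boundaries is meager. Let $P$ lie outside this union, with $F_n(P)\to L$. For each $j$, $P$ is interior to some $C_{jN}$. For $Q$ near $P$ and $n\ge N$,
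$$d_{BL}(F_n(Q),L)\le2/j+d_{BL}(F_N(Q),F_N(P)).$$
Hence $T_n$ is locally regular at $P$, and thus regular for the balls of Lemma 5.4. These satisfy Assumption B by continuity of $\theta$. Apply Theorem 3.1 and Corollary 3.1. □

**Proof of Theorem 4.2.** (i) Necessity follows from Lemma 5.4, Theorem 3.1(i) and Corollary 3.1.

For sufficiency, fix $P\in G$ and $j\ge1$, and apply Lemma 5.3 to a fixed small ball, with a variance slightly above $v(P)$. This gives $\delta<1/j$, an integer $N$, and an estimator whose error law is within $1/j$ of $N(0,v(P))$ on $B(P,\delta)$ for all $n\ge N$. For each $j$, countably many of the balls $B(P,\delta/2)$ cover $G$. List the corresponding objects, for all $j$, as $(j_i,P_i,\delta_i,N_i,S^i)$, $i\ge1$.

Compute $\hat P_m$ from the first $m=\lfloor n^{1/2}\rfloor$ observations. Call $i\le n$ eligible if $N_i\le n-m$ and $d(\hat P_m,P_i)+a_m<\delta_i$. Select an eligible $i$ with the largest $j_i$, and apply $S^i$ to the other observations. If none is eligible, return zero.

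Let $Q_n\to P\in G$. Under $Q_n$, the event $d(\hat P_m,Q_n)\le a_m$ has probability tending to one. On this event $Q_n\in B(P_i,\delta_i)$ for every eligible $i$, and each fixed $i$ with $d(P,P_i)<\delta_i/2$ is eligible for large $n$. So the selected index has $j_i\to\infty$ and $P_i\to P$, uniformly on the event. Since $v$ is continuous on $G$ and $r_n/r_{n-m}\to1$, the error converges to $N(0,v(P))$.

(ii) Each $w(\cdot,\lambda)$ is upper semicontinuous, so $V(\cdot)$ is Borel. A Borel function into $[0,\infty]$ has a continuous restriction to the complement $G_0$ of some meager set (Kechris, 1995, Theorem 8.38). Obtain $S_n$ from (i) with $G=G_0\cap\{V<\infty\}$. The proof of Theorem 4.1 applies without change to the pair $(S_n,T_n)$. Outside a meager set, joint convergence at $P$ thus implies joint regularity for the balls of Lemma 5.4, and hence $V(P)<\infty$. For $P\in G_0$, Theorem 3.1(iii) applies. □

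## 6. Examples, continued

Throughout this section $r_n=n^{1/2}$.

**Example 1.** *Rough regression with a direct measurement.* Use the metric $|\theta-\theta'|+\|g-g'\|_{L^2}$. The space is completely metrizable and Assumption C holds. The log-likelihood score for $\theta$ is $(\epsilon^2-1)/(2\theta)+\epsilon'$. It is orthogonal to the linear space of nuisance scores $\beta(Z)\epsilon$. Hence $I_*=I_0=1+1/(2\theta^2)$, and the necessary condition of BHHW for adaptation is met. Nevertheless
$$V(P)=1>1/I_*\quad\text{at every }P .$$

The mean of the $Y_i'$ gives $V(P)\le1$. For the reverse inequality we use random rough perturbations, as Ritov and Bickel (1990) do. Let $P$ correspond to $(\theta,g)$, and take $U_n=B(P,3n^{-1/4})$. Let $\xi$ be a step function with independent standard normal heights on $n^3$ equal cells. Compare the random point $(\theta,g+n^{-1/4}\xi)$ with $(\theta+n^{-1/2},g)$. With probability tending to one, both lie in $U_n$ and the $Z_i$ fall in distinct cells.

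Given distinct cells, the $(Z_i,Y_i)$ have the same joint law in the two cases. The total variation distance between the two sample laws is thus at most $2\Phi(1/2)-1+o(1)$. For an efficient $S_n$, the two probabilities of $\{n^{1/2}(S_n-\theta)>1/2\}$ differ by $2\Phi(V^{-1/2}/2)-1+o(1)$. Hence $1\le V\le V(P)$. By Theorem 4.1, no estimator has limit $N(0,1/I_*)$ on more than a meager set.

**Example 2.** *Location known up to sign.*

**Proof of Theorem 3.2.** The estimator $\bar X$ gives $V\le1$. The sample laws at $\theta=\pm n^{-1/2}$ are at total variation distance $2\Phi(1)-1$. The sign of an efficient estimator separates them by $2\Phi(V^{-1/2})-1+o(1)$. Hence $V=1$.

Let $L$ satisfy (3.1). Since the right side of (3.1) is concave in $L(D)$, the inequality extends from sets to randomized tests. By Blackwell (1953), one pair of laws on $R$ can be mapped to another by a Markov kernel if its best power is at least as large at every level. So for each $a\ge0$ there is a kernel $K_a$ taking $N(a,1)$ and $N(-a,1)$ to the translates of $L$ by $a$ and $-a$.

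Let $\hat a$ be $n^{1/2}\min Y_i$, rounded down to a multiple of $1/n$. It is independent of $\bar X$, and $E|\hat a-n^{1/2}|\theta||\to0$ uniformly. Draw $n^{1/2}T_n$ from $K_{\hat a}(n^{1/2}\bar X,\cdot)$. Given $\hat a$, the law of $n^{1/2}\bar X$ is within $|\hat a-n^{1/2}|\theta||$ in total variation of $N(\pm\hat a,1)$, with the sign of $\theta$. Hence $T_n$ is regular with limit $L$.

Finally let $L$ be the Laplace law with scale $(\pi/2)^{1/2}$, and put $p(h)=L(D+h)$. Then
$$|p'|\le(2/\pi)^{1/2}\min(p,1-p)\le\phi(\Phi^{-1}(p)),$$
by concavity of $\phi\circ\Phi^{-1}$. So (3.1) holds. The characteristic function of $L$ decays like $u^{-2}$, which excludes a normal factor. □

In this model $\operatorname{sign}(\bar X)\min Y_i$ has limiting maximal squared-error risk $\sup_{a>0}4a^2\Phi(-a)\le4\phi(1)<1$. Thus the minimax Theorem 3.2 of BHHW does not hold in general with $V$ in place of $1/I_*$.

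**Example 3.** *Mixture models.* Let $\Theta$ be a bounded open interval, $\mathscr Y$ a compact metric space, and $\mathscr G$ the set of all probability measures on $\mathscr Y$. Assume the following.

(a) The jointly measurable densities $M(x;\theta,y)$ are positive, and $M$ and $\dot M=\partial M/\partial\theta$ are continuous on $\bar\Theta\times\mathscr Y$ for each $x$.

(b) $\int\sup_{\theta,y}(M+\dot M^2/M)\,d\mu<\infty$.

(c) The pair $(\theta,g)$ is identifiable on $\bar\Theta\times\mathscr G$.

Give $\Theta\times\mathscr G$ the metric $|\theta-\theta'|+d_{BL}(g,g')$. We have $\dot f^2/f\le\sup\dot M^2/M$. By dominated convergence, $s=f^{1/2}$ and its $\theta$-derivative $\dot s$ are continuous maps into $L^2(\mu)$. Assumption C follows. Assumption E follows from Yatracos's result, since by (c) and compactness the parameter is a uniformly continuous function of the density. The information of BHHW is

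$$I_*(\theta,g)=\inf_b\int\Big\{\dot f+\int M\,\Big(b-\int b\,dg\Big)\,dg\Big\}^2f^{-1}\,d\mu.\tag{6.1}$$

The infimum is the same over $L^2(g)$ and over continuous $b$, because $b\mapsto f^{-1}\int Mb\,dg$ is a conditional expectation. For continuous $b$ the integral is continuous in $(\theta,g)$. So $I_*$ is upper semicontinuous, and its discontinuities form a meager set.

**Theorem 6.1.** *Under (a)–(c), at every $P$,*
$$V(P)=\lim_{\delta\downarrow0}\ \sup_{B(P,\delta)}1/I_* .$$
*There is one estimator which is locally regular with limit $N(0,1/I_*)$ at all points where $I_*$ is positive and continuous.*

**Proof.** The second assertion follows from the first and Theorem 4.2(i). For the lower bound, take any $(\theta,g)$ in a ball about $P$ and any continuous $b$. The path $t\mapsto(\theta+t,\{1+t(b-\int b\,dg)\}g)$ has continuous Fisher information, equal at $t=0$ to the integral in (6.1). The van Trees inequality (Gill and Levit, 1995) bounds the limiting minimax value of $E e_n^2$ on the ball below by the reciprocal of this integral. Now use Proposition 2.1.

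For the upper bound, let $P$ correspond to $(\theta_0,g_0)$, and let $v<\infty$ exceed the asserted value. Fix a small $\eta>0$. The constants $C$ and the $O$-terms below depend only on $v$. Choose a function $a$ with $|a|\le B<\infty$ and $\|\dot s-as\|<\eta$ at $P$. Then choose a neighborhood $U=\Theta_0\times\mathscr G_0$ of $P$, with $\Theta_0$ a compact interval of length $t_0\le\eta/B$ and $\mathscr G_0$ a ball, such that $\sup_U1/I_*<v$ and

$$\|\dot s_\omega-as_{\omega'}\|\le\eta,\qquad B\|s_\omega-s_{\omega'}\|\le\eta\qquad(\omega,\omega'\in U).\tag{6.2}$$

If $\psi$ has second moment at most $v$ at both $\omega$ and $\omega'$, then by (6.2) and the Cauchy–Schwarz inequality,

$$\int\psi\dot f_\omega=2\int\psi af_\omega+O(\eta)=2\int\psi af_{\omega'}+O(\eta).\tag{6.3}$$

*Step 1: estimating functions.* We show that for $\tau\in\Theta_0$ and $0<t\le t_0$ there is $\psi=\psi_{\tau,t}$ such that, whenever $(\theta,g)\in U$ and $|\theta-\tau|\le t$,

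$$|E_{\theta,g}\psi-(\theta-\tau)|\le C\eta^{1/2}t,\qquad E_{\theta,g}\psi^2\le v+C\eta^{1/2}.\tag{6.4}$$

Take $g_0,g_1,\dots,g_N\in\mathscr G_0$, and write $f_i=f(\cdot;\tau,g_i)$. On the space of $\psi\in L^2(\sum f_i)$ with all $\int\psi f_i=0$, consider the concave functions
$$F_i(\psi)=2v\int\psi\dot f_i-\int\psi^2f_i .$$
For a probability vector $\pi$ with positive entries, let $g_\pi=\sum\pi_ig_i\in\mathscr G_0$ and $f_\pi=\sum\pi_if_i$. The supremum of $\sum\pi_iF_i$ is $v^2$ times the squared distance in $L^2(f_\pi)$ from $\dot f_\pi/f_\pi$ to the span of the $f_i/f_\pi-1$. These functions are nuisance scores in (6.1), with $b=dg_i/dg_\pi$. So the supremum is at least $v^2\inf_UI_*>v$. It is finite and convex in $\pi$, so the same lower bound holds on the whole simplex.

By the separating hyperplane theorem some $\psi$ has all $F_i(\psi)\ge v$. With $\sigma_i=\int\psi\dot f_i$, this gives $\sigma_i\ge1/2$ and $\int\psi^2f_i\le v(2\sigma_i-1)\le v\sigma_i^2$. Divide $\psi$ by $\max\sigma_i$. Then all second moments are at most $v$, and $2\int\psi af_0=1+O(\eta)$ by (6.3).

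Truncate $\psi$ at $\pm K$, where $K=\eta^{-1/2}/t$. This changes it by at most $v/K$ in each $L^1(f_i)$. The truncated function satisfies
$$|\psi|\le K,\qquad\Big|\int\psi f_i\Big|\le v\eta^{1/2}t,\qquad\int\psi^2f_i\le v,\qquad\Big|2\int\psi af_0-1\Big|\le C\eta .$$
These conditions define weak-star compact subsets of $L^\infty(\mu)$. Hence one $\psi$ satisfies them for all $g\in\mathscr G_0$ at once.

Now let $h=\theta-\tau$, $s=s_{\theta,g}$ and $s'=s_{\tau,g}$. By (6.2), $\|s-s'-has'\|\le\eta|h|$. Thus
$$\|\psi s\|\le(1+Bt)v^{1/2}+K\eta t\le v^{1/2}+C\eta^{1/2}.$$
Using (6.2) and (6.3) once more,
$$\int\psi(s^2-s'^2)=h\Big\{\int\psi(s+s')as'+O(\eta)\Big\}=h\{1+O(\eta)\}.$$
This proves (6.4).

*Step 2: a preliminary estimator.* Fix one $\eta$ with $C\eta^{1/2}\le1/4$, and call its neighborhood $U^1$. With $t=|\theta-\tau|$, (6.4) shows that the means of $\psi$ at $(\theta,g)$ and $(\tau,g')$ differ by at least $t/2$. Hence $\|s_{\theta,g}-s_{\tau,g'}\|\ge c|\theta-\tau|$ on $U^1$, for some $c>0$. Also $\|s_{\theta,g}-s_{\tau,g}\|\le c'|\theta-\tau|$ there, for some $c'$.

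For $\tau$ in a grid of mesh $n^{-1/2}$, the densities within Hellinger distance $c'n^{-1/2}$ of $\{f(\cdot;\tau,g):g\in\mathscr G_0\}$ form a convex set. Two convex sets at Hellinger distance at least $H$ can be tested with both error probabilities at most $\exp(-nH^2/2)$ (Le Cam, 1986, Section 16.4). For grid points $j$ steps apart, with $j$ large, this bound is $\exp\{-(cj-2c')^2/2\}$.

Choose a grid point, if there is one, which wins its tests against all points at least $j_0$ steps away. For large fixed $j_0$, the grid point nearest to $\theta$ does so with probability at least $7/8$, and then every such point is within $j_0$ steps of it. Lemma 5.1 supplies an estimator whose error has bounded fourth moment on $U^1$.

*Step 3: one correction.* Fix $0<\gamma<1/2$ and $\kappa>1$, and take a smaller $\eta$ with $U\subset U^1$. Compute the estimator of Step 2 from $\lceil\gamma n\rceil$ observations, and move it to the nearest point $\tilde\theta$ of a grid of mesh $1/n$ in $\Theta_0$. Put $t=\kappa n^{-1/2}$. Let $\bar\psi$ be the average of $\psi_{\tilde\theta,t}$ over the other observations. Let $T_n$ be $\tilde\theta$ plus $\bar\psi$ truncated at $\pm3t$.

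If $|\tilde\theta-\theta|\le t$, then (6.4) applies conditionally. In this case truncation does not increase $|T_n-\theta|$, and it changes the conditional mean by at most $\operatorname{Var}(\bar\psi\mid\tilde\theta)/t$. Otherwise $|T_n-\theta|\le4|\tilde\theta-\theta|$, and the fourth moment bound applies. By Proposition 2.1,
$$w(P,\lambda)\le\frac{v+C\eta^{1/2}}{1-\gamma}+C_1(1+\lambda)\big(\eta\kappa^2+\gamma^{-2}\kappa^{-2}\big),$$
where $C_1$ does not depend on $\eta$, $\kappa$, $\gamma$ or $\lambda$. Let $\eta\to0$, then $\kappa\to\infty$, then $\gamma\to0$. We get $w(P,\lambda)\le v$ for every $\lambda$, and so $V(P)\le v$. □

## REFERENCES

Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20** 477–501.

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *Ann. Statist.* **11** 432–452.

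Bickel, P. J. and Lehmann, E. L. (1979). Descriptive statistics for nonparametric models IV. Spread. In *Contributions to Statistics* (J. Jurečková, ed.) 33–40. Reidel, Dordrecht.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24** 265–272.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. Roy. Statist. Soc. Ser. B* **84** 3–37.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. verw. Gebiete* **14** 323–330.

Hirukawa, J., Taniguchi, M. and Hallin, M. (2026). A second-order extension of Hájek's convolution theorem with statistical applications. arXiv:2609.32718.

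Janssen, A. and Ostrovski, V. (2013). The convolution theorem of Hájek and Le Cam – revisited. arXiv:1309.4984.

Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15** 1548–1562.

Klaassen, C. A. J. (1989). The asymptotic spread of estimators. *J. Statist. Plann. Inference* **23** 267–285.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

Lehmann, E. L. and Scheffé, H. (1950). Completeness, similar regions, and unbiased estimation I. *Sankhyā* **10** 305–340.

Pfanzagl, J. (1990). *Estimation in Semiparametric Models.* Springer, New York.

Pfanzagl, J. (2003). Asymptotic bounds for estimators without limit distribution. *Ann. Inst. Statist. Math.* **55** 95–110.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

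Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16** 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

Strasser, H. (1985). *Mathematical Theory of Statistics.* de Gruyter, Berlin.

Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.

van der Vaart, A. W. (1989). On the asymptotic information bound. *Ann. Statist.* **17** 1487–1500.

van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Ann. Statist.* **24** 862–878.

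van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
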